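\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fb}{\overline{\mathcal{F}}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\cd}{\rightsquigarrow}

\begin{document}

\begin{center}
\Large\bf A short proof of the limit law behind $k$-means uniqueness
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of the theorem of C\'arcamo, Cuevas and Rodr\'iguez on the limit law of the empirical within cluster sum of squares (WCSS) when the $k$-means need not be unique. The normalized WCSS is a penalized infimum of the empirical process, and it increases with the penalty. Freezing the penalty reduces the theorem to the definition of weak convergence and an intersection of nested compact sets. We use neither Hadamard differentiability nor the functional delta method, and the boundedness hypothesis of the original statement is not needed. The characterization of uniqueness follows in a few lines, in a stronger form: a normal limit forces uniqueness, with no assumption on its mean.
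\end{abstract}

\section{Introduction}

The $k$-means method summarizes a probability distribution by $k$ points. Let $X$ be a random element with law $\P$ in a Banach space $\B\ne\{0\}$, and write $\P(f)=\E f(X)$. A \textit{$k$-means set} of $\P$ is a set $K=\{a_1,\dots,a_k\}$ that minimizes
\[
\Phi(K)=\P(f_a),\qquad\text{where}\quad f_a(x)=\min_{1\le i\le k}\|x-a_i\|^2 .
\]
The infimum $W(k)$ of $\Phi$ is the \textit{within cluster sum of squares} (WCSS). The empirical versions of these notions are obtained by replacing $\P$ with the empirical measure $\Pn$ of $n$ independent copies of $X$.

The classical limit theorems of \citet{pol81,pol82a} take the uniqueness of the $k$-means set as a hypothesis. \citet{ccr24} showed how uniqueness can be tested. Their central result, Theorem~2, says that the normalized empirical WCSS converges in law to the infimum of a Brownian bridge over the optimal functions. Their Corollary~2 deduces that there is just one optimal function exactly when this limit is centered.

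Their proof applies the delta method for Hadamard directionally differentiable maps \citep{sha91,dum93} to the infimum functional, whose derivative is computed in \citet{rom04} and \citet{ccr20}. The same tools underlie the general results on minimum empirical risk of \citet{wes24} and \citet{ngu26}. An older approach to such limits localizes the process near the set of optimizers; see \citet{rag73} and \citet{dka20}.

Here we use monotonicity instead. The normalized WCSS is the infimum of the empirical process plus $\sqrt n$ times the excess risk. Replacing $\sqrt n$ by a fixed $t\le\sqrt n$ gives a lower bound, and letting the factor tend to infinity gives an upper bound. Both bounds are continuous functionals of the empirical process that do not depend on $n$, and they merge as $t\to\infty$.

Section~\ref{sec:setting} fixes the setting. In Section~\ref{sec:main} we prove the limit theorem and compare the argument with earlier ones. Section~\ref{sec:unique} derives the characterization of uniqueness. Section~\ref{sec:cons}, which is independent of the rest, records a brief proof of the consistency theorem of \citet{ccr24}.

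\section{The setting and the meaning of uniqueness}\label{sec:setting}

\subsection{Definitions and notation}

The centers are sought in a set $C\subset\B$ with at least $k$ points. Put
\[
\F=\{f_a: a\in C^k,\ a_i\neq a_j\text{ for }i\ne j\},
\]
\[
W(k,C)=\inf_{f\in\F}\P(f),\qquad W_n(k,C)=\inf_{f\in\F}\Pn(f).
\]
Let $\ell^\infty(\F)$ be the space of bounded real functions on $\F$, with the supremum norm $\|\cdot\|_\infty$, and let $\G_n=\sqrt n\,(\Pn-\P)$. The original theorem has three hypotheses.

\begin{description}
\item[(Int)] \textit{Integrability.} $\E\|X\|^2<\infty$.
\item[(Bnd)] \textit{Boundedness.} $C$ is bounded.
\item[(Dnk)] \textit{Donsker property.} $\F$ is $\P$-Donsker.
\end{description}

As usual, (Dnk) means that $\F\subset \mathrm L^2(\P)$ and $\G_n\cd\G_\P$ in $\ell^\infty(\F)$, where $\G_\P$ is a tight centered Gaussian element with covariance $\P(fh)-\P(f)\P(h)$. The convergence means that
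\begin{equation}\label{eq:weak}
\E^*H(\G_n)\to\E H(\G_\P)\quad\text{for all bounded continuous }H:\ell^\infty(\F)\to\mathbb R,
\end{equation}
with $\E^*$ the outer expectation.

Let $\Fb$ be the completion of $\F$ for the $\mathrm L^2(\P)$ norm $\|\cdot\|_2$, that is, its closure in $\mathrm L^2(\P)$. The \textit{excess risk} and the set of \textit{optimal functions} are
\[
e(f)=\P(f)-W(k,C),\qquad S_\P(k,C)=\{f\in\Fb: e(f)=0\}.
\]
The function $e$ is continuous and non-negative on $\Fb$, and $\inf_\F e=0$. If $d_\P(f,h)$ denotes the standard deviation of $f(X)-h(X)$, then
\begin{equation}\label{eq:pyth}
\|f-h\|_2^2=d_\P(f,h)^2+\bigl(e(f)-e(h)\bigr)^2 .
\end{equation}

To state the theorem one must evaluate $\G_\P$ on $\Fb$. As in the original paper, this rests on the textbook description of a tight Gaussian process \citep[Example~1.5.10]{vw96}: \textit{$(\F,d_\P)$ is totally bounded, and almost every path of $\G_\P$ is uniformly $d_\P$-continuous.} Since $d_\P(f,h)\le\|f-h\|_2$, the space $(\Fb,d_\P)$ is also totally bounded, and almost every path extends uniquely to a bounded $\|\cdot\|_2$-continuous function on $\Fb$. The extended process is centered Gaussian with the same covariance formula, because the almost sure limits that define it are also mean square limits.

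\subsection{An example}

Following \citet{ccr24}, we write $\P\in\mathrm{UP}(k,C)$ when $S_\P(k,C)$ has exactly one element. This notion identifies sets of centers whose functions $f_a$ agree $\P$-almost everywhere, which can make a difference.

\begin{example}[Vertices of a square]
Let $\P$ be uniform on the points $(\pm1,\pm1)$ of the Euclidean plane, $C=[-1,1]^2$ and $k=2$. Splitting the vertices into two sides costs $1$, splitting off one vertex costs $4/3$, and the other partitions cost $2$. So there are two $2$-means sets, $\{(\pm1,0)\}$ and $\{(0,\pm1)\}$. Both give $f_a=1$ on the support of $\P$. As $\Fb=\{f_a:a\in C^2\}$ by compactness, we have $\P\in\mathrm{UP}(2,C)$.
\end{example}

\section{Main result}\label{sec:main}

\subsection{The limit law of the empirical WCSS}

The following is Theorem~2 of \citet{ccr24}, where (Int) and (Bnd) are also assumed. Beyond Section~\ref{sec:setting}, we only quote Slutsky's lemma: if $Y_n\cd Y$ and $Z_n-Y_n\to0$ in outer probability, then $Z_n\cd Y$ \citep[Theorem~18.10]{vdv98}.

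\begin{theorem}\label{th:main}
Under {\rm (Dnk)}, the set $S_\P(k,C)$ is non-empty and
\[
T_n(k)=\sqrt n\,\bigl(W_n(k,C)-W(k,C)\bigr)\ \cd\ T(k)=\min_{f\in S_\P(k,C)}\G_\P(f).
\]
\end{theorem}

\begin{proof}
For $g\in\ell^\infty(\F)$ and $t\ge1$, set
\[
L_t(g)=\inf_{f\in\F}\{g(f)+t\,e(f)\},\qquad L(g)=\sup_{t\ge1}L_t(g).
\]
Since $\inf_\F e=0$, we have $|L_t(g)|\le\|g\|_\infty$ and $L_t(g)\uparrow L(g)$ as $t\uparrow\infty$. Being finite infima and suprema of $1$-Lipschitz maps, $L_t$ and $L$ are $1$-Lipschitz. Moreover $T_n(k)=L_{\sqrt n}(\G_n)$, so
\begin{equation}\label{eq:squeeze}
L_t(\G_n)\le T_n(k)\le L(\G_n)\qquad\text{whenever } n\ge t^2 .
\end{equation}

\noindent\textbf{Step 1: convergence.} By \eqref{eq:squeeze}, and \eqref{eq:weak} with $H=\min\{1,L-L_t\}$,
\[
\limsup_{n\to\infty}\E^*\min\{1,|L(\G_n)-T_n(k)|\}\le\E\min\{1,L(\G_\P)-L_t(\G_\P)\}.
\]
The right side tends to $0$ as $t\to\infty$, by dominated convergence. Also $L(\G_n)\cd L(\G_\P)$, since $L$ is continuous. Slutsky's lemma gives $T_n(k)\cd L(\G_\P)$.

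\smallskip
\noindent\textbf{Step 2: the limit.} Let $g$ be a path of $\G_\P$, extended continuously to $\Fb$. By density, the infimum defining $L_t(g)$ can be taken over $\Fb$. Hence $L(g)\le g(f)$ for all $f\in S_\P(k,C)$. Conversely, the sets
\[
A_t=\{f\in\Fb:\ g(f)+t\,e(f)\le L(g)+1/t\},\qquad t\ge1,
\]
are non-empty, closed in $\mathrm L^2(\P)$ and decreasing in $t$. Each is totally bounded for $d_\P$, and $e$ is bounded on it. By \eqref{eq:pyth} it is totally bounded in $\mathrm L^2(\P)$, hence compact. So some $f$ lies in every $A_t$. Letting $t\to\infty$ gives $e(f)=0$ and $g(f)\le L(g)$. Thus $L(g)=\min_{S_\P(k,C)}g$.
\end{proof}

The form of the functions $f_a$ played no role. The proof applies to any non-empty Donsker class on which $\P(f)$ is bounded below.

\subsection{Comparison with earlier proofs}

The original proof checks that $\P\in\ell^\infty(\F)$ and that $\F$ is totally bounded in $\mathrm L^2(\P)$. It then invokes Corollary~2.5 of \citet{ccr20} and the delta method. Written out, this last step has four parts.
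\begin{enumerate}
\item[(1)] The directional derivative of the infimum is expressed as a limit of infima over $\varepsilon$-minimizers.
\item[(2)] G\^ateaux differentiability is upgraded to Hadamard differentiability \citep{sha90}.
\item[(3)] The limit in (1) is evaluated on compact spaces, and then on totally bounded ones.
\item[(4)] The directional delta method is applied. It rests in turn on the extended continuous mapping theorem, for maps that vary with $n$, or on an almost sure representation theorem.
\end{enumerate}
Step~2 does the work of (3). Parts (1), (2) and (4) are replaced by \eqref{eq:squeeze} and the three sentences of Step~1, where weak convergence is applied only to fixed continuous maps. We never need $\P\in\ell^\infty(\F)$, which is why (Bnd) drops out.

A localization proof also avoids the delta method. However, it has to split the class into a neighborhood of the optimizers and a remainder, show that the remainder matters only with small probability, and control the process on the neighborhood. None of this is needed above, since \eqref{eq:squeeze} holds for every sample.

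The ingredients are classical. The functional $L_t$ is a difference quotient of the infimum, and its analogue for suprema appears in the proof of Theorem~2.1 of \citet{ccr20}. Its monotonicity is that of the slopes of a concave function. Step~2 proves a formula of the type due to \citet{dan67}, by the compactness argument familiar from Dini's theorem and from penalty methods. Our contribution is to let the monotonicity carry the probabilistic part of the proof. We know of no earlier proof of the theorem that does so.

\section{A characterization of uniqueness}\label{sec:unique}

The equivalence of (i), (ii) and (iii) below is Corollary~2 of \citet{ccr24}. The proof there appeals to a theorem on stochastic orders and to the non-normality of a minimum of Gaussian variables. We need neither, and we add (iv). Constants count as normal variables.

\begin{corollary}
Under {\rm (Dnk)}, the following are equivalent.
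\begin{enumerate}
\item[(i)] $\P\in\mathrm{UP}(k,C)$.
\item[(ii)] $T(k)$ is a centered normal variable.
\item[(iii)] $\E T(k)=0$.
\item[(iv)] $T(k)$ is a normal variable.
\end{enumerate}
\end{corollary}

\begin{proof}
Clearly (i) implies (ii), and (ii) implies (iii) and (iv). Take $f,h\in S_\P(k,C)$ and put $U=\G_\P(f)$, $V=\G_\P(h)$. Then $T(k)\le\min\{U,V\}$, and $\E(U-V)^2=\|f-h\|_2^2$ by \eqref{eq:pyth}. To get (i) it is therefore enough to show that $U=V$ almost surely.

Under (iii), the variables $U-T(k)$ and $V-T(k)$ are non-negative with mean zero, so both vanish almost surely.

Under (iv), let $T(k)\sim\mathcal N(m,\sigma^2)$. If $Z\ge T(k)$ and $Z\sim\mathcal N(0,\tau^2)$, comparing quantiles gives $m+\sigma z\le\tau z$ for all real $z$, so $\tau=\sigma$. This applies to $U$, $V$ and $(U+V)/2$. Hence
\[
\E(U-V)^2=2\,\E U^2+2\,\E V^2-\E(U+V)^2=2\sigma^2+2\sigma^2-4\sigma^2=0.\qedhere
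\]
\end{proof}

\section{A complement: consistency without uniqueness}\label{sec:cons}

\citet{ccr24} deduce their Theorem~1 from a general result of \citet{lem03}. For completeness we prove it directly. No new idea is claimed here: the reduction to minimizing sequences goes back to \citet{pol82b}, and the passage from weak to strong convergence to \citet{cue88} and \citet{lem03}. Two further assumptions appear.

\begin{description}
\item[(Geo)] \textit{Geometry.} $\B$ is separable and uniformly convex.
\item[(Sym)] \textit{Symmetry.} Any $k$-means set of $\P$ is mapped onto any other by an isometry of $\B$.
\end{description}

We allow repeated centers. This matters only if the support of $\P$ has fewer than $k$ points, since adding a new point of the support to $K$ strictly lowers $\Phi(K)$. We write $d_H$ and $d_{GH}$ for the Hausdorff and Gromov--Hausdorff distances, and we use two standard facts, valid under (Geo) and (Int).
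\begin{enumerate}
\item[(a)] Let $w_n$ be the infimum of $(\int\|x-y\|^2\,d\pi)^{1/2}$ over all couplings $\pi$ of $\Pn$ and $\P$. Then $w_n\to0$ almost surely \citep[Lemma~8.4]{bf81}.
\item[(b)] Bounded sequences in $\B$ have weakly convergent subsequences. If $y_n\to y$ weakly and $\limsup\|y_n\|\le\|y\|$, then $y_n\to y$ in norm \citep[Theorems~3.18 and 3.31, Proposition~3.32]{bre11}.
\end{enumerate}

\begin{theorem}
Assume {\rm (Geo)} and {\rm (Int)}, and let $K_n$ be a $k$-means set of $\Pn$. With probability one:
\begin{enumerate}
\item[(i)] every $d_H$-adherent point of $(K_n)$ is a $k$-means set of $\P$;
\item[(ii)] under {\rm (Sym)}, $d_{GH}(K_n,K_0)\to0$ for every $k$-means set $K_0$ of $\P$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each $f_a^{1/2}$ is $1$-Lipschitz, so Minkowski's inequality gives
\[
|\Pn(f_a)^{1/2}-\P(f_a)^{1/2}|\le w_n\qquad\text{for all }a\in\B^k.
\]
Hence $\Phi(K_n)^{1/2}\le W(k)^{1/2}+2w_n$. Fix an outcome with $w_n\to0$, so that $\Phi(K_n)\to W(k)$. Part (i) follows because $\Phi^{1/2}$ is $1$-Lipschitz for $d_H$, and a limit of sets with at most $k$ points has at most $k$ points.

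For (ii), write $K_n=\{a_1^n,\dots,a_k^n\}$. Any subsequence has a further one along which each $(a_i^n)$ does one of three things: it converges in norm to some $a_i$; it converges weakly to some $a_i$ with $\inf_n\|a_i^n-a_i\|>0$; or its norm tends to infinity, in which case we put $a_i=0$. Let $J$ be the set of indices of the first kind, and let $r_i(x)=\liminf_n\|x-a_i^n\|$ along this subsequence. For every $x$ we have $r_i(x)=\|x-a_i\|$ if $i\in J$ and, by (b), $r_i(x)>\|x-a_i\|$ if $i\notin J$. Fatou's lemma yields
\[
W(k)\ge\P\Bigl(\min_i r_i^2\Bigr)\ge\P(f_a)\ge W(k).
\]
So $\min_i r_i(x)^2=f_a(x)$ for $\P$-almost every $x$, and at such $x$ only indices in $J$ can attain the minimum on the left. Thus $J\ne\emptyset$, and $K=\{a_i:i\in J\}$ satisfies $\Phi(K)=W(k)$.

If $|J|<k$, adding points to $K$ would give $k$-means sets of arbitrarily large diameter, contrary to (Sym). So all $k$ centers converge in norm and, by (Sym),
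\[
d_{GH}(K_n,K_0)=d_{GH}(K_n,K)\le d_H(K_n,K)\to0
\]
along the subsequence. The initial subsequence was arbitrary, so (ii) follows.
\end{proof}

\end{document}
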